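# No imputation beats the mean: the critical missing rate for Justice Pursuit with self-masked Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Lasso-Zero and its simplified version, Thresholded Justice Pursuit (TJP), select variables from an incomplete design by imputing the missing entries and treating the imputation error as a sparse corruption. We determine how many missing values this strategy tolerates when signs must be recovered whatever the ratios between the nonzero coefficients. Take $n$ observations of polynomially many well-conditioned Gaussian covariates, and sparsity $s=n^{\alpha}$ with $0<\alpha<1$. Suppose that each entry is missing at rate at most $\pi$, with a probability that depends only on its own value. To first order, the critical rate is
$$\pi^*=\frac{\log\min(s,\,n/s)}{2s}.$$
Below it, both estimators, suitably tuned, succeed after mean imputation with a smallest coefficient below the noise level, although almost every row may be corrupted. Above it, we give one model with arbitrarily weak correlations in which TJP fails for every imputation that does not use the response. This holds even if the model is known, and however large the smallest coefficient is. Robust Lasso-Zero fails as well when the imputed matrix has a density. For entries missing completely at random and a known covariance, the critical rate is instead $\log(n/s)/(2s)$.

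## 1 Introduction

We work with the sparse linear model
$$y=X\beta^0+\epsilon,\tag{1}$$
where $X\in\mathbb R^{n\times p}$ with $n<p$, the vector $\beta^0$ has at most $s$ nonzero entries, and $\epsilon\sim\mathcal N(0,\sigma^2I_n)$. Some entries of $X$ are missing. Filling them in gives a matrix $\tilde X$, and
$$y=\tilde X\beta^0+\sqrt n\,\omega^0+\epsilon,\qquad \omega^0=(X-\tilde X)\beta^0/\sqrt n .\tag{2}$$
Call a row *clean* if it has no missing entry on the support of $\beta^0$. The corruption $\omega^0$ vanishes on clean rows. At a small missing rate $\pi$, these form a fraction of about $e^{-s\pi}$ of the sample.

Descloux, Boyer, Josse, Sportisse and Sardy (2020) use (2) for model selection. They leave the imputation to the user, and then apply Robust Lasso-Zero, which combines Justice Pursuit (Laska et al., 2009) with the noise dictionaries of Descloux and Sardy (2018). Their simulations favour this method for data missing not at random (MNAR). We ask how large $\pi$ can be, and whether a better imputation allows a larger $\pi$.

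**Related literature.** Proposition 2 of Descloux et al. (2020) proves sign recovery by TJP for a Gaussian design with a small constant fraction of corrupted rows. The smallest nonzero coefficient must be at least of order $\sigma\sqrt n$, and the largest is unrestricted. An imputed matrix is not Gaussian, so the result does not cover (2). If it did, it would stop at $s\pi=O(1)$.

Against adversarial corruptions and with a Gaussian design, $\ell_1$ regression breaks down at a fraction $0.239$ (Karmalkar and Price, 2018). Fractions close to one can be handled when the corruptions are independent of the design (Wright and Ma, 2010; Nguyen and Tran, 2013; Suggala et al., 2019; d'Orsi et al., 2021). The vector $\omega^0$ in (2) does not have this independence. Chen, Caramanis and Mannor (2013) show that convex methods fail when an adversary rewrites covariates. In our lower bound it is the statistician who chooses the rewritten entries.

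For missing covariates, the error bounds of Loh and Wainwright (2012) and Chandrasekher, El Alaoui and Montanari (2020) grow with $\|\beta^0\|_2$. They therefore do not give the signs of small coefficients in the presence of large ones. The latter paper shows that conditional mean imputation suits the Lasso even for MNAR data. Caramanis, Kalavasis and Kouridakis (2026) study estimation of a bounded parameter under partly arbitrary masking. The effective sample size $ne^{-s\pi}$ appears in a minimax bound of Wang et al. (2017). Le Morvan et al. (2021) ask which imputations are good for prediction.

**Contributions.** Our main result, Theorem 1, is a lower bound that holds for all imputations that ignore $y$. It uses the logistic mechanism from the simulations of Descloux et al. (2020), applied to half of the columns of a weakly correlated design. TJP then fails for some $\beta^0$ once $s\pi\ge\frac12\log s$, whatever the sample size. A second obstruction appears near $s\pi=\frac12\log(n/s)$.

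Theorem 2 shows that mean imputation reaches the smaller of these two values up to $O(\log\log p)$, for every well-conditioned Gaussian design and every self-masking mechanism. It allows the fraction of corrupted rows to tend to one, and it replaces $\sigma\sqrt n$ by $o(\sigma)$. Proposition 3 shows that the first obstruction is due to informative missingness.

**Organization.** Section 2 defines the model and the estimators. Section 3 states and discusses the results. The proofs are in Appendices A and B.

**Notation.** We write $[p]=\{1,\dots,p\}$, $S^0=\operatorname{supp}\beta^0$ and $\beta^0_{\min}=\min_{j\in S^0}|\beta^0_j|$. For a matrix $A$, $A_j$ is a column, $A_{I,J}$ a submatrix and $\|A\|$ the operator norm. The projection of $x$ on $[-R,R]$ is $[x]_R$. Limits are taken as $n\to\infty$, and "with high probability" means with probability tending to one.

## 2 Justice Pursuit after imputation

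### 2.1 Self-masked covariates

Fix $\kappa>1$. The model is as follows.

(i) The rows of $X$ are i.i.d. $\mathcal N(0,\Sigma)$, where $\Sigma$ has unit diagonal and eigenvalues in $[1/\kappa,\kappa]$.

(ii) The noise is $\epsilon=\sigma g$, where $\sigma\ge0$ and $g\sim\mathcal N(0,I_n)$ is independent of $X$.

(iii) Entry $(i,j)$ is missing when $M_{ij}:=\mathbf 1\{U_{ij}<\phi_j(X_{ij})\}$ equals one. The $U_{ij}$ are i.i.d. uniform on $[0,1]$ and independent of $(X,g)$. The measurable functions $\phi_j:\mathbb R\to[0,1]$ satisfy $\mathbb E\phi_j(X_{ij})\le\pi$.

The data are missing completely at random (MCAR) when each $\phi_j$ is constant. The incomplete matrix is denoted by $X^{\rm NA}$.

### 2.2 Definition of the estimators

**Definition 1.** An *imputation scheme* returns a matrix $\tilde X$ that agrees with $X$ on the observed entries, weights $w\in(0,\infty)^p$ and a parameter $\lambda>0$. These are measurable with respect to the $\sigma$-field $\mathcal O$ generated by $X^{\rm NA}$ and an independent random seed.

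A scheme may use all rows at once, and it may know $\Sigma$, the $\phi_j$, $s$ and $\sigma$. It sees neither $y$ nor $\beta^0$. Given a scheme, Justice Pursuit (JP) solves
$$\min_{\beta,\omega}\ \sum_jw_j|\beta_j|+\lambda\|\omega\|_1\quad\text{s.t.}\quad y=\tilde X\beta+\sqrt n\,\omega .\tag{3}$$
The choice $w_j=\|\tilde X_j\|_2/\sqrt n$ gives the column rescaling of Descloux et al. (2020). TJP sets to zero the coordinates of a solution for which $w_j|\hat\beta_j|\le\tau$.

Robust Lasso-Zero solves $K$ programs. In the $k$th, the term $G^{(k)}\gamma$ is added to the constraint and $\|\gamma\|_1$ to the objective, where the $G^{(k)}$ are independent standard Gaussian $n\times n$ matrices. The coordinatewise median of the $K$ estimates is then thresholded in the same way. For even $K$ we take the lower median.

An estimator *succeeds* if its sign vector equals $\operatorname{sign}(\beta^0)$ for some $\tau\ge0$. If a program has several solutions, our lower bound allows the most favourable choice and our upper bounds hold for every choice.

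## 3 The critical missing rate

### 3.1 A barrier for every imputation

The *paired model* with parameters $a\ge0$ and $\rho\in[0,1/2]$ is defined as follows. Let $m=\lfloor p/2\rfloor$. The covariates are standard Gaussian. For $j\le m$, covariates $j$ and $j':=m+j$ have correlation $\rho$, and all other correlations vanish. For $j\le m$,
$$\phi_j(x)=\phi(x)=\frac{\zeta e^{a|x|}}{1+\zeta e^{a|x|}},$$
with $\zeta$ chosen so that the missing rate is $\pi$. The remaining columns are fully observed.

**Theorem 1.** *For each $a>0$ there is $\rho_0(a)\in(0,1/2]$ with the following property. Let $s\to\infty$, $s=o(n)$, $p>n$ and $\pi\to0$. Consider the paired model with fixed $a$ and $\rho$, and assume one of these conditions:*

*(a) $a>0$, $0<\rho\le\rho_0(a)$ and $s\pi\ge\frac12\log s$;*

*(b) $a\ge0$, $0\le\rho\le\frac12$ and $s\pi\ge\frac12\log(n/s)+\log\log(n/s)$.*

*Then, for every imputation scheme and all sequences $\sigma\ge0$ and $B>0$, there are deterministic $s$-sparse vectors $\beta^0$ with $\beta^0_{\min}\ge B$ for which the probability that TJP succeeds tends to zero.*

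*The same statement holds for Robust Lasso-Zero, with any $K$, if the law of $\tilde X$ has a Lebesgue density.*

*Proof.* See Appendix A.

The density condition holds after adding an arbitrarily small independent Gaussian perturbation to the imputed values.

Informally, the reason for (a) is the following. A corrupted row acts on JP through the sign of $\omega^0_i$, so the imputation should make that sign unbiased. If one missing covariate dominates $\omega_i^0$, this calls for its conditional median. If many contribute comparably, it calls for something near the conditional mean. Self-masking and correlation together make the conditional law skewed, so the two requirements conflict. The scheme cannot tell which one applies, because it does not know $\beta^0$. The remaining bias is of order at least $\sqrt\pi$ per row, and a fraction $e^{-s\pi}\ll\sqrt\pi$ of clean rows cannot offset it.

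**Remark 1.** Descloux et al. (2020) also suggest restricting $\omega$ to the incomplete rows. If $p\pi\ge3\log n$, the paired model has no complete row with high probability, so Theorem 1 covers this variant.

### 3.2 Sign consistency after mean imputation

Define
$$\eta=\pi\sqrt{\log(e/\pi)}+\sqrt{\frac{\log p}{n}},\qquad \Delta=e^{s\pi}\sqrt s\,\eta .$$

**Theorem 2.** *There are constants $C_1,C_2$, depending only on $\kappa$, such that the following holds under (i)–(iii) if $\Delta\to0$. Impute each column by the mean of its observed entries, and take $w_j=\|\tilde X_j\|_2/\sqrt n$ and $\lambda=1/(C_1\eta\sqrt n)$. For any deterministic $s$-sparse $\beta^0$, with high probability every solution of (3) satisfies*
$$\|\hat\beta-\beta^0\|_2\le C_2\sigma\Delta .$$
*If moreover $\beta^0_{\min}>5C_2\sigma\Delta$, then TJP succeeds with high probability, and so does Robust Lasso-Zero with $K\le p$. The probabilities are uniform in $\Sigma$, $(\phi_j)$, $\sigma$ and $\beta^0$.*

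*Proof.* See Appendix B.

The condition $\Delta\to0$ holds when
$$s\pi\le\tfrac12\log\min(s,n/s)-2\log\log p .$$
No symmetry or smoothness of the mechanism is needed. The key point is that a covariate affects $\operatorname{sign}(\omega^0_i)$ only when it is missing, which forces this sign to be nearly uncorrelated with the row.

### 3.3 Entries missing completely at random

**Proposition 3.** *Assume (i)–(iii) with constant $\phi_j$ and $\pi\to0$. Theorem 2 remains true for the imputation $\tilde X=\mathbb E[X\mid X^{\rm NA}]$, which uses $\Sigma$, with*
$$\eta=\sqrt{\log p/n},\qquad\Delta=(1-\pi)^{-s}\sqrt{s\log p/n}.$$

*Proof.* See Appendix B.

### 3.4 Summary and discussion

Say that a missing rate is *attainable* for a class of models if there are a scheme, which may know the model, and a finite sequence $B_n$ such that TJP succeeds with high probability, uniformly over the class and over the $s$-sparse $\beta^0$ with $\beta^0_{\min}\ge B_n$. The three results combine as follows.

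**Corollary 4.** *Let $s=n^{\alpha+o(1)}$ with $0<\alpha<1$, let $n<p\le n^{O(1)}$, and let $\pi=c\log n/s$ with $c>0$ fixed. The rate $\pi$ is attainable if $c<c^*$ and is not attainable if $c>c^*$, where $c^*$ is given below.*

| Class of models | $c^*$ | Attained by |
|---|---|---|
| Self-masking, (i)–(iii) | $\frac12\min(\alpha,1-\alpha)$ | observed column means |
| MCAR within (i)–(iii) | $\frac12(1-\alpha)$ | conditional means |

Thus informative missingness lowers the critical rate exactly when $\alpha<1/2$. Over the self-masking class, knowing the covariance and the mechanism gives no first-order gain over column means.

**Remark 2.** These limits belong to the method. Let $\sigma=0$ and $c<1-\alpha$. By Lemma 4, at least $s+1$ rows are clean with high probability. On this event $\beta^0$ is almost surely the only $s$-sparse vector that exactly fits $s+1$ rows observed on its support, as in Step 1 of Lemma 1. Exhaustive search then recovers it.

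**Remark 3.** The vectors in Theorem 1 have coefficients of very different sizes. The theorem rules out guarantees that involve only $\beta^0_{\min}$, which is the form of Proposition 2 of Descloux et al. (2020). It says nothing about vectors with bounded coefficient ratios, or about imputations that use $y$. Theorem 2 does not cover the default choice $\lambda=1$ or the quantile universal threshold.

## A Proof of Theorem 1

In the paired model, write $Z_{ij}=X_{ij'}$ and $h_{ij}=\rho Z_{ij}/(1-\rho^2)$ for $j\le m$. Given $\mathcal O$, the missing entries are independent, and entry $(i,j)$ has density $q_{h_{ij}}$, where
$$q_h(x)\propto e^{hx}q(x),\qquad q(x)\propto\frac{e^{a|x|}}{1+\zeta e^{a|x|}}\exp\Big(-\frac{x^2}{2(1-\rho^2)}\Big).\tag{4}$$

### A.1 Reduction to the noiseless program

Call $\beta'$ *exact* if it is the $\beta$-part of a solution of (3) with response $y'=X\beta'$. The next lemma is related to the necessity of identifiability in Tardivel and Bogdan (2018) and Descloux et al. (2020, Theorem 1). Unlike the latter, it does not assume that the signs of the corruption are recovered.

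**Lemma 1.** *Fix $n$. Let $\beta'\ne0$ be deterministic with support $S'$, and let $S''$ be a set of $d$ fully observed columns disjoint from $S'$. There is $\beta^0$ with support $S=S'\cup S''$ and $\beta^0_{\min}\ge B$ such that*
$$\mathbb P(\text{TJP succeeds})\le\mathbb P(\beta'\text{ is exact})+2^{1-d}.$$
*The same holds for Robust Lasso-Zero if $\tilde X$ has a density.*

*Proof.* **Step 1: general position.** Let $W=\tilde X_S$ for TJP, and $W=[\tilde X\ G^{(k)}]$ for Robust Lasso-Zero. Extend vectors by zeros where needed. We claim that almost surely, for all row sets $I$, all column sets $A$ and all $b$ supported in $A$,
$$y'_I=W_{I,A}b_A\ \text{ and }\ \ker W_{I,A}^T\ne\{0\}\quad\Longrightarrow\quad b=\beta'.\tag{5}$$

Fix $I$ and $A$, and let $I_0\subset I$ consist of the rows with no missing entry in $S'$. Given $\mathcal O$ and the dictionaries, $W$ and $y'_{I_0}$ are fixed, while $y'_{I\setminus I_0}$ has a density by (4). The first condition in (5) makes $y'_I$ orthogonal to the kernel. Outside a null set, it therefore forces the kernel to be supported on $I_0$, so that the rows of $W_{I_0,A}$ are dependent.

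On $I_0$ we have $y'=W\beta'$, and $W$ coincides there with a matrix that has a density, namely $X_S$ or $[\tilde X\ G^{(k)}]$. All square submatrices of such a matrix are almost surely invertible. Hence $|I_0|>|A|$ and $W_{I_0,A}$ is injective. If $S'\not\subset A$, conditioning that matrix on all columns but one in $S'\setminus A$ shows that $y'_{I_0}$ almost surely lies outside the range of $W_{I_0,A}$. Thus $S'\subset A$, and injectivity gives $b=\beta'$.

**Step 2: at most one sign pattern is recovered.** The dual of (3) maximizes $y^Tu$ over the compact set
$$|\tilde X_j^Tu|\le w_j\ \ (j\in[p]),\qquad\|u\|_\infty\le\lambda/\sqrt n.$$
A dictionary adds the constraint $\|G^{(k)T}u\|_\infty\le1$. Let $(b,\omega)$ be a primal solution at $y'$, where $b$ includes any dictionary coefficients, and let $u\ne u'$ be two dual solutions. By complementary slackness, $u-u'$ is supported on $I=\{i:\omega_i=0\}$ and is orthogonal to the columns in $A=\operatorname{supp}b$. If these are columns of $W$, then (5) shows that $\beta'$ is exact.

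Consider $\beta^0=r\beta'+B\theta$ with $r\in\mathbb N$ and $\theta\in\{\pm1\}^{S''}$, keeping the same $X$, $M$, $\epsilon$, seed and dictionaries for all $r$ and $\theta$. Then $y/r\to y'$. The primal solutions divided by $r$ are bounded, and so are the dual solutions. Their limit points are optimal at $y'$.

Suppose that TJP succeeds for infinitely many $r$ under each of two patterns, and that these differ at $j$. Taking limits gives dual solutions at $y'$ with $\tilde X_j^Tu=w_j$ and $\tilde X_j^Tu'=-w_j$. Every primal solution at $y'$ therefore has $b_j=0$. A limit $b$ of successful solutions also satisfies $w_l|b_l|\le w_j|b_j|$ for $l\notin S$. So $b$ is supported in $S$, and $\beta'$ is exact.

For Robust Lasso-Zero, a positive median needs at least $K-\lceil K/2\rceil+1$ positive estimates, and a negative median needs at least $\lceil K/2\rceil$ negative ones. So, along subsequences, some program $k$ has $\hat\beta_j>0$ under one pattern and $\hat\beta_j<0$ under the other. That program has two dual solutions at $y'$, and again $\beta'$ is exact.

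**Step 3: averaging.** When $\beta'$ is not exact, almost surely at most one $\theta$ succeeds for large $r$. By the reverse Fatou lemma,
$$\limsup_{r\to\infty}\,2^{-d}\sum_\theta\mathbb P(\text{success for }r\beta'+B\theta)\le\mathbb P(\beta'\text{ is exact})+2^{-d}.$$
Take $r$ large and choose the worst $\theta$. ∎

We use the following criterion to show that $\beta'$ is not exact. Let $\xi=\operatorname{sign}((X-\tilde X)\beta')$. Let $v$ be supported in $S'$, with $v_j\beta'_j\le0$ for all $j$. A small step from $\beta'$ along $v$ does not increase the penalty, and it strictly decreases $\|y'-\tilde X\beta\|_1$ if
$$\xi^T\tilde Xv>\sum_{i:\,\xi_i=0}|(\tilde Xv)_i| .\tag{6}$$
Hence (6) excludes exactness for all $w$ and $\lambda$.

### A.2 Two coefficient sizes call for two different imputations

Fix $a>0$. In this subsection and the next, constants depend only on $a$. Uniformly over $\zeta\in[0,1]$ and $\rho\in[0,1/2]$, the density $q$ is even and $C$-Lipschitz, with $q\ge c$ on $[-1,1]$ and $q(x)\le Ce^{-x^2/4}$. The logarithm of its non-Gaussian factor in (4) is $a$-Lipschitz. This gives $\int|x|q_h\le C(1+|h|)$. It also bounds the Stein kernel (Stein, 1986):
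$$0<\ell(x):=\frac1{q(x)}\int_{|x|}^\infty t\,q(t)\,dt\le\int_0^\infty(|x|+t)\,e^{(a-|x|)t-t^2/2}\,dt\le\Lambda,$$
for a constant $\Lambda$.

Let $q_*$ and $\ell_*$ correspond to $\zeta=\rho=0$. As $(\zeta,\rho)\to0$, we have $q\to q_*$ uniformly and in $L^1$, and $\ell q\to\ell_*q_*$ uniformly. Direct integration gives
$$\ell_*(x)=1+a\int_0^\infty e^{(a-|x|)t-t^2/2}\,dt,$$
which is strictly decreasing in $|x|$. This is the only place where we need $a>0$.

For $\delta\in(0,1)$ and $\nu\in[0,1]$, let
$$Y=\sum_{k\le N_1}x_k+\delta\sum_{k\le N_2}x_k',$$
where $N_1\sim\mathrm{Poisson}(1)$, $N_2\sim\mathrm{Poisson}(\nu)$ and $x_k,x'_k\sim q_*$ are independent. For $b\in\{1,\delta\}$ put
$$A_b=\mathbb E\,q_*(Y/b),\qquad L_b=\mathbb E(\ell_*q_*)(Y/b)/A_b\in(0,\Lambda].$$

**Lemma 2.** *There are $\delta,\nu\in(0,1)$ and $c_0>0$ such that, for all $t,h\in\mathbb R$,*
$$2A_1(t-L_1h)^2+2\nu\delta A_\delta(t-L_\delta h)^2\ge4c_0h^2 .$$

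*Proof.* It suffices to arrange $L_1\ne L_\delta$ with $\nu>0$. First take $\nu=0$. Then $Y$ does not depend on $\delta$, and $\mathbb P(Y=0)=1/e$. Strict monotonicity gives $L_1<\ell_*(0)$, while dominated convergence gives $L_\delta\to\ell_*(0)$ as $\delta\to0$. Fix $\delta$ with $L_\delta>L_1$. Both quantities are continuous in $\nu$, so the inequality persists for small $\nu>0$. ∎

We fix these $\delta$, $\nu$ and $c_0$. The next lemma bounds the contribution of one row, for arbitrary imputed values $t_j$.

**Lemma 3.** *Let $N\ge1$, $b\in\{1,\delta\}^N$, $h,t\in\mathbb R^N$ and $R\ge1$. Let $x_j\sim q_{h_j}$, $x^0_j\sim q$ and uniform signs $\chi_j$ be independent. Put*
$$V=\sum_j\chi_jb_jx_j,\quad T=\sum_j\chi_jb_jt_j,\quad H=\sum_j\chi_jb_jL_{b_j}h_j,\quad Y_j=\sum_{l\ne j}b_lx^0_l,$$
$$Q(t)=\sum_j2b_j\,(t_j-L_{b_j}h_j)\ \mathbb E\Big[q(Y_j/b_j)\big(t_j-\ell(Y_j/b_j)h_j\big)\Big].$$
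*Then, with $\bar t_j=[t_j]_{\Lambda|h_j|}$,*
$$\mathbb E\big[\operatorname{sign}(V-T)\,[H-T]_R\big]\ge Q(\bar t)-C^N\|h\|_2^3 .$$

*Proof.* Write $r=\|h\|_2$. The $j$th term of $Q$ is a convex quadratic in $t_j$ with both roots in $[-\Lambda|h_j|,\Lambda|h_j|]$. Hence $Q(t)\ge Q(\bar t)$.

Let $f$ be the density of $V^0=\sum_jb_jx_j^0$. It is even, bounded by $C$ and $C$-Lipschitz. By induction on $N$, $f\ge(c\delta)^N$ on $[-\delta/2,\delta/2]$. Conditioning on $Y_j$ gives
$$f(0)=\frac{\mathbb E\,q(Y_j/b_j)}{b_j},\qquad c_j:=\mathbb E[x_j^0\operatorname{sign}V^0]=2\,\mathbb E(\ell q)(Y_j/b_j).$$
Consequently,
$$Q(t)=\mathbb E_\chi\Big[\Big(\sum_j\chi_jc_jh_j-2f(0)T\Big)(H-T)\Big].\tag{7}$$

Put $\psi(u)=\mathbb E[\operatorname{sign}(V-u)\mid\chi]$ and $\psi_0(u)=-2\int_0^uf$. The quantity to bound is $\mathbb E_\chi\{\psi(T)[H-T]_R\}$. Given $\chi$, the variables $\chi_jx_j$ have joint density $\prod_jq_{\chi_jh_j}$. For $r\le1$, this differs from $(1+\sum_j\chi_jh_jx_j)\prod_jq(x_j)$ by at most $C^Nr^2$ in $L^1$. Also $|\mathbb E[x^0_j\operatorname{sign}(V^0-u)]-c_j|\le C|u|$, because $|x|q(x)$ is bounded.

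We can therefore choose $\Theta=C^N\ge N$ such that, for $r\le1$ and all $u$,
$$\Big|\psi(u)+2f(0)u-\sum_j\chi_jc_jh_j\Big|\le\Theta(u^2+r^2),\tag{8}$$
$$|\psi(u)-\psi_0(u)|\le\Theta r,\qquad\Theta^{-1}\min(|u|,1)\le|\psi_0(u)|\le\Theta|u|,\tag{9}$$
and such that $|H|\le\Theta r$ and $|Q(\bar t)|\le\Theta r^2$ for all $r$. Let $r_0=1/(11\Theta^4)$.

*Case 1: $r>r_0$.* The product $\operatorname{sign}(V-T)[H-T]_R$ is negative only if $T$ lies between $V$ and $H$. It is thus at least $-|V-H|$, whose mean is at least $-C^N(1+r)$. Since $1$, $r$ and $r^2$ are all at most $r^3/r_0^3$, the claim follows.

*Case 2: $r\le r_0$ and $\max_jb_j|t_j|<10\Theta^3r$.* Here $|T|\le10\Theta^4r$ and $|H-T|\le11\Theta^4r\le1$, so the truncation is inactive. By (7) and (8), the expectation is at least $Q(t)-C^Nr^3$.

*Case 3: $r\le r_0$ and $\max_jb_j|t_j|\ge10\Theta^3r$.* By (9), the product $\psi(T)[H-T]_R$ is

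- at least $-9\Theta^5r^2$ if $|T|\le2\Theta^2r$;
- nonnegative if $|T|\ge2\Theta^2r$;
- at least $81\Theta^5r^2$ if $|T|\ge10\Theta^3r$.

The last event has probability at least $1/2$, as one sees by conditioning on all signs except that of the largest term. The expectation is then at least $(81/2-9)\Theta^5r^2\ge Q(\bar t)$. ∎

### A.3 Proof under condition (a)

Both (a) and (b) imply $s\pi\to\infty$. Put
$$d=\lceil1/\pi\rceil,\qquad F=[s-7d],\qquad P=[m]\setminus F,\qquad\bar k=\pi|P| .$$
For large $n$ we have $|F|\ge d$ and $|P|\ge p/3$, and $\bar k\to\infty$. Let $I_0$ be the set of rows with no missing entry in $F$. Then $\mathbb E|I_0|\le Cne^{-s\pi}$.

Independently of everything else, draw i.i.d. variables $z_j=\chi_jb_j$ for $j\in P$. Here $\chi_j$ is a uniform sign independent of $b_j$, and $b_j$ equals $1$ with probability $1/\bar k$, equals $\delta$ with probability $\nu/\bar k$, and is $0$ otherwise. Set $L_0=0$. The set $J=\operatorname{supp}z$ has at most $3d$ elements with high probability.

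For $t>0$ define $\beta'$ and $v$, with all unlisted entries zero, by
$$\beta'_j=t\ \ (j\in F),\qquad\beta'_j=z_j,\quad\beta'_{j'}=-tz_j\ \ (j\in P),$$
$$v_j=-z_j,\qquad v_{j'}=\frac{\rho L_{b_j}}{1-\rho^2}\,z_j\ \ (j\in P).$$
Then $v$ is supported in $S'$ and $v_j\beta'_j\le0$ for all $j$.

Let $\xi_i$ be the sign of $\sum_{j\in P}z_j(X_{ij}-\tilde X_{ij})$ if this sum is nonzero, and the sign of $\sum_{j\in F}(X_{ij}-\tilde X_{ij})$ otherwise. For a small enough deterministic $t=t_n$, we have $\xi=\operatorname{sign}((X-\tilde X)\beta')$ with high probability. We now verify (6). Write $\xi^T\tilde Xv=D_{\rm obs}+D_{\rm mis}$, where
$$D_{\rm obs}=\sum_{i}\sum_{j\in P}\xi_i(1-M_{ij})z_j(L_{b_j}h_{ij}-X_{ij}),\qquad D_{\rm mis}=\sum_i\sum_{j\in P}\xi_iM_{ij}z_j(L_{b_j}h_{ij}-\tilde X_{ij}),$$
and let $n_j=\sum_iM_{ij}$.

**Step 1: the clean rows.** Almost surely, $\xi_i=0$ only if row $i$ has no missing entry in $F\cup J$. The right side of (6) is then at most $\sum_{i\in I_0}|(Xv)_i|$. Since $I_0$ is independent of $Xv$, the mean of this sum is at most
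$$Cne^{-s\pi}\,\mathbb E\|v\|_2\le Cne^{-s\pi}/\sqrt\pi\le Cn/\sqrt{s\pi}=o(n).$$

**Step 2: $D_{\rm obs}=o_{\mathbb P}(n)$.** We adapt the second moment computation for discrete Skorohod integrals (see Privault, 2008). The variable $D_{\rm obs}$ is a sum of two terms of the form $\sum_j\tilde z_jW_j$ with $W=A^T\xi$. In one, $A_{ij}=(1-M_{ij})h_{ij}$ and $\tilde z_j=L_{b_j}z_j$. In the other, $A_{ij}=(1-M_{ij})X_{ij}$ and $\tilde z_j=-z_j$. Since $\phi$ is even, $A$ has independent centred sub-Gaussian entries. Thus $\|A\|=O_{\mathbb P}(\sqrt n+\sqrt p)$ (Vershynin, 2018, Theorem 4.4.5).

The sign $\xi_i$ depends on $z_j$ only if $M_{ij}=1$, so $W_j$ does not depend on $z_j$. Let $\partial_k$ denote the odd part of a function with respect to $\chi_k$. Then $\|\partial_k\xi\|_2^2\le n_k$. For $j\ne k$, averaging over $z$ alone gives
$$\mathbb E_z[\tilde z_j\tilde z_kW_jW_k]=\mathbb E_z[\tilde z_j\tilde z_k\,\partial_kW_j\,\partial_jW_k].$$
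We have $|\tilde z_j|\le C$ and $\mathbb E|\tilde z_j|\le C/\bar k$. Using $2|xy|\le x^2+y^2$, and the independence of $W_j$ and $\partial_kW_j$ from $z_j$, we obtain
$$\mathbb E_z\Big(\sum_j\tilde z_jW_j\Big)^2\le\frac C{\bar k}\,\mathbb E_z\Big[\|W\|_2^2+\sum_k|\tilde z_k|\,\|\partial_kW\|_2^2\Big]\le\frac{C\|A\|^2}{\bar k}\Big(n+\frac1{\bar k}\sum_{k\in P}n_k\Big).$$
The right side is $O_{\mathbb P}(n/\pi)=o_{\mathbb P}(n^2)$.

**Step 3: concentration of a truncated $D_{\rm mis}$.** Let $V_i$, $T_i$ and $H_i$ be the sums of $z_jX_{ij}$, $z_j\tilde X_{ij}$ and $z_jL_{b_j}h_{ij}$, respectively, over the $j\in P$ with $M_{ij}=1$. Almost surely,
$$D_{\rm mis}=\sum_i\operatorname{sign}(V_i-T_i)(H_i-T_i).$$
Take $R=\pi^{-1/4}$ and $D_R=\sum_i\operatorname{sign}(V_i-T_i)[H_i-T_i]_R$. Truncation increases a term only if $T_i$ lies between $V_i$ and $H_i$. Hence
$$D_{\rm mis}\ge D_R-\sum_i(|V_i-H_i|-R)_+ .$$
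The last sum does not involve the imputation. Its mean is at most $Cn/R=o(n)$, because $\mathbb E(V_i-H_i)^2\le C$.

Given $\mathcal O$, $D_R$ is a function of independent inputs: the $z_j$, and the missing values of each row. Resampling $z_j$ changes $D_R$ with probability at most $4/\bar k$, and by at most $2Rn_j$. Resampling a row changes it by at most $2R$. The Efron–Stein inequality gives
$$\mathbb E\operatorname{Var}(D_R\mid\mathcal O)\le CR^2\Big(n+\frac1{\bar k}\sum_{j\in P}\mathbb En_j^2\Big)\le CR^2(n+n^2\pi)=o(n^2).$$

**Step 4: the conditional mean.** Condition on $\mathcal O$ and $(b_j)$. Apply Lemma 3 to the $N_i$ indices of $J$ that are missing in row $i$, and let $r_i$ be the Euclidean norm of the corresponding $h_{ij}$. A row with $N_i=0$ contributes zero. The values $\bar t_{ij}=[\tilde X_{ij}]_{\Lambda|h_{ij}|}$ do not depend on $(b_j)$. Averaging over $(b_j)$ therefore turns the term $Q$ into $\bar k^{-1}\sum_{j\in P}M_{ij}Q_{ij}$, where
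$$Q_{ij}=\sum_{b\in\{1,\delta\}}2\nu_b\,b\,(\bar t_{ij}-L_bh_{ij})\Big(\bar t_{ij}\,\mathbb E\,q(Y^{(i)}/b)-h_{ij}\,\mathbb E(\ell q)(Y^{(i)}/b)\Big).$$
Here $\nu_1=1$, $\nu_\delta=\nu$ and $k_i=\sum_{j\in P}M_{ij}$. The variable $Y^{(i)}$ is a sum of $k_i-1$ independent copies of $b_lx^0_l$, and the expectations are taken with $k_i$ fixed.

If $\bar k\to\infty$, $k_i/\bar k\to1$ and $(\zeta,\rho)\to0$, then $Y^{(i)}$ tends to $Y$ in total variation, by Poisson approximation. The two expectations then tend to $A_b$ and $A_bL_b$. Since $|\bar t_{ij}|\le\Lambda|h_{ij}|$, Lemma 2 gives $Q_{ij}\ge3c_0h_{ij}^2$ whenever $\rho_0$ is small, $n$ is large and $|k_i-\bar k|\le\bar k^{3/4}$. In all cases $Q_{ij}\ge-Ch_{ij}^2$. Thus $\mathbb E[D_R\mid\mathcal O]\ge\sum_i\Gamma_i$, where
$$\Gamma_i=\frac1{\bar k}\sum_{j\in P}M_{ij}h_{ij}^2\Big(3c_0-C\,\mathbf 1\{|k_i-\bar k|>\bar k^{3/4}\}\Big)-\mathbb E_b\big[C^{N_i}r_i^3\big].$$
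The $\Gamma_i$ are i.i.d. and do not involve the imputation.

We have $Z_{ij}=\rho X_{ij}+\sqrt{1-\rho^2}\,Z'_{ij}$, with $Z'_{ij}$ standard Gaussian and independent of $(X_{ij},M_{ij})$. Given the mask, the $h_{ij}$ at missing positions are therefore i.i.d., with second moment at least $\rho^2$ and sixth moment at most $C\rho^6$. Also $k_i$ is binomial with mean $\bar k$, and $N_i$ is binomial with mean at most $2$. It follows that $\mathbb E\Gamma_i^2\le C$ and
$$\mathbb E\Gamma_i\ge3c_0\rho^2-C\rho^3-o(1)\ge2c_0\rho^2,$$
after decreasing $\rho_0$ if necessary.

**Conclusion.** By Chebyshev's inequality and Steps 2–4, $\xi^T\tilde Xv\ge c_0\rho^2n$ with high probability. With Step 1, this proves (6). By Fubini's theorem we can fix a value of $z$ with $|J|\le3d$ for which $\mathbb P(\beta'\text{ is exact})\to0$. Then $|S'|\le s-d$. Lemma 1 with $S''=\{j':j\in[d]\}$ completes the proof, since $d\to\infty$. ∎

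### A.4 Proof under condition (b)

Keep $d$, $F$, $P$ and $I_0$, and draw $z$ as above with $\nu=0$. Set $\beta'_j=1$ for $j\in F$ and $\beta'_{j'}=z_j$ for $j\in P$, with all other entries zero. The vector $\xi=\operatorname{sign}((X-\tilde X)\beta')$ does not depend on $z$, and $\|\xi\|_2^2=n-|I_0|\ge n/2$ with high probability.

Let $c=10^{-4}$. For a fixed nonzero $\xi\in\{0,\pm1\}^n$, the probability that $|Z_j^T\xi|<c\|\xi\|_2$ for at least half of the $j\in P$ is at most $(2\sqrt c)^{|P|}$. Since $3^n\le27^{|P|}$, with high probability this happens for no such $\xi$.

Because $z$ is independent of $(Z,\xi)$, the set $J_1=\{j\in P:z_jZ_j^T\xi\le-c\|\xi\|_2\}$ then has at least $1/(8\pi)$ elements with high probability. Let $v_{j'}=-z_j$ for $j\in J_1$, with all other entries zero. The left side of (6) is at least $c'\sqrt n/\pi$ for a constant $c'>0$.

The right side is at most $\sqrt{|I_0|}\,\|Z_{I_0,J}\|\sqrt{|J|}$. The pair $(I_0,J)$ is independent of the columns $(Z_j)_{j\in P}$, so $\|Z_{I_0,J}\|=O_{\mathbb P}(\sqrt{|I_0|}+\sqrt{|J|})$. The ratio of the right side to the left side is therefore
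$$O_{\mathbb P}\Big(\sqrt{n/s}\,\sqrt{s\pi}\,e^{-s\pi}+e^{-s\pi/2}\Big).$$
This tends to zero under (b), because $\sqrt x\,e^{-x}$ decreases for $x\ge1/2$. We conclude with Lemma 1 as before. ∎

## B Proofs of Theorem 2 and Proposition 3

Constants now depend only on $\kappa$. The argument follows the usual analysis of $\ell_1$-penalized median regression (Wang, 2013; d'Orsi et al., 2021). Lemma 4 and Step 2 below replace the independence between corruption and design.

**Lemma 4.** *Assume (i) and (iii), with $\pi\to0$ and $s\pi=O(\log(1/\pi))$. For large $n$, a row $x$ of $X$ satisfies, for every unit vector $v$,*
$$\mathbb P(\text{the row is clean and }|x^Tv|\ge c)\ge c\,e^{-s\pi}.$$

*Proof.* Write $x=\kappa^{-1/2}x'+x''$, with $x'\sim\mathcal N(0,I)$ and $x''\sim\mathcal N(0,\Sigma-I/\kappa)$ independent. Given $x''$, the entries are missing independently, with probabilities $\pi_j=\mathbb E[\phi_j(x_j)\mid x''_j]$.

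For standard Gaussians $U,U'$ with correlation $r$, hypercontractivity (Nelson, 1973) states that $\|\mathbb E[f(U)\mid U']\|_2\le\|f(U)\|_{1+r^2}$. With $r^2=1-1/\kappa$ it gives $\mathbb E\pi_j^2\le\pi^{1+1/(2\kappa-1)}$. The event $E=\{\sum_{j\in S^0}\pi_j^2\le1/4\}$ therefore satisfies $(1+s\pi)\mathbb P(E^c)\to0$. Using $1-t\ge e^{-t-t^2}$ for $0\le t\le1/2$, and then Jensen's inequality,
$$\mathbb P(\text{clean},E)\ge e^{-1/4}\,\mathbb P(E)\,e^{-s\pi/\mathbb P(E)}\ge\tfrac12e^{-s\pi}.$$

Given a value of $x''$ in $E$, and given that the row is clean, the $x'_j$ are independent with densities bounded by $1$. A linear combination of such variables with a unit coefficient vector has density at most $\sqrt2$ (Rudelson and Vershynin, 2015, Theorem 1.2). So $|x^Tv|\ge1/(6\sqrt\kappa)$ with conditional probability at least $1/2$. ∎

### B.1 Proof of Theorem 2

The assumption $\Delta\to0$ implies $\eta\to0$, $s\log p=o(n)$ and, for large $n$, $s\pi\le\log(1/\pi)$. We use symmetrization, contraction and the following three standard facts (Boucheron et al., 2013; Vershynin, 2018).

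- If $W$ is a centred Gaussian with variance at most $\kappa$ and $\mathbb P(A)\le\pi$, then
$$\mathbb E|W|\mathbf 1_A\le C\pi\sqrt{\log(e/\pi)}\le C\eta.\tag{10}$$
- On $\mathcal V=\{v:\|v\|_2\le1,\ \|v\|_1\le12\sqrt s\}$, Chevet's inequality and Gaussian concentration give
$$\mathbb E\sup_{\mathcal V}\|Xv\|_2^2\le C(n+s\log p)\le Cn.\tag{11}$$
- For i.i.d. $W_i$, the Efron–Stein inequality gives
$$\operatorname{Var}\Big(\sup_f\Big|\sum_i\big(f(W_i)-\mathbb Ef(W_i)\big)\Big|\Big)\le4\,\mathbb E\sup_f\sum_if(W_i)^2.\tag{12}$$

**Step 1: the imputed matrix.** By (10), sub-Gaussian concentration and a union bound, $\max_jn^{-1}\sum_iM_{ij}(1+|X_{ij}|)\le C\eta$ with high probability. In the same way, with Bernstein's inequality for the squares, the observed means tend to $0$ and the $w_j$ tend to $1$, uniformly in $j$. So with high probability
$$\tfrac12\le w_j\le2\ \text{ for all }j,\qquad n^{-1}\|(\tilde X-X)v\|_1\le C\eta\|v\|_1\ \text{ for all }v.\tag{13}$$

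**Step 2: the residual signs are nearly uncorrelated with the design.** For $\mu\in\mathbb R^{S^0}$ put
$$e_i(\mu)=\sigma g_i+\sum_{j\in S^0}M_{ij}(X_{ij}-\mu_j)\beta^0_j .$$
Let $\xi_i(\mu)$ be its sign, or $\operatorname{sign}(g_i)$ if $e_i(\mu)=0$. When $\mu$ is the vector of observed means, $e(\mu)=y-\tilde X\beta^0$.

Fix a deterministic $\mu$ and a row $x$, and drop the index $i$. Let $W=\Sigma^{-1}x$. The coordinate $W_j$ is independent of $(x_l)_{l\ne j}$, of the uniform variables in (iii) and of $g$. Define $\xi^{(j)}$ like $\xi$, but without the $j$th term of the sum. Then $\mathbb E\xi^{(j)}W_j=0$, and $\xi=\xi^{(j)}$ unless $j\in S^0$ and $M_j=1$. By (10), $|\mathbb E\xi W_j|\le C\eta\,\mathbf 1\{j\in S^0\}$. Hence
$$\|\mathbb E\,\xi x\|_2=\|\Sigma\,\mathbb E\,\xi W\|_2\le C\eta\sqrt s .$$

As $\mu$ varies, $\xi(\mu)$ takes at most $(2n+1)^s$ values, since this bounds the number of faces of an arrangement of $n$ hyperplanes in $\mathbb R^s$. The $s$-sparse unit vectors have a $1/2$-net, built support by support, with at most $(5p)^s$ points. Symmetrization, the maximal inequality for Rademacher sums and (11) give
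$$\mathbb E\sup_{\mu,v}\frac1n\big|\xi(\mu)^TXv-\mathbb E\,\xi(\mu)^TXv\big|\le C\sqrt{s\log p/n},$$
where $v$ ranges over the $s$-sparse unit vectors. By (12) this supremum has variance at most $C/n$, so the bound holds with high probability after doubling $C$.

Split a general $v$ into blocks of $s$ coordinates of decreasing size. The Euclidean norms of the blocks sum to at most $\|v\|_2+\|v\|_1/\sqrt s$. Thus, with high probability,
$$n^{-1}|\xi(\mu)^TXv|\le C\eta\big(\|v\|_1+\sqrt s\|v\|_2\big)\quad\text{for all }\mu\text{ and }v.\tag{14}$$

**Step 3: a cone condition.** Program (3) minimizes
$$\mathcal L(\beta)=n^{-1}\|y-\tilde X\beta\|_1+C_1\eta\sum_jw_j|\beta_j| .$$
If $e=\xi|e|$ with $\xi=\pm1$, then $|e-u|-|e|=-\xi u+2(\xi u-|e|)_+$. We keep the last term on the clean rows only, where it gives
$$\Gamma(v)=\frac2n\sum_{i\text{ clean}}\big(\operatorname{sign}(g_i)(Xv)_i-\sigma|g_i|\big)_+ .$$
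By (13) and (14), there is a constant $C_0$ such that
$$\mathcal L(\beta^0+v)-\mathcal L(\beta^0)\ge\Gamma(v)-C_0\eta\big(\|v\|_1+\sqrt s\|v\|_2\big)+C_1\eta\big(\tfrac12\|v\|_1-\tfrac52\sqrt s\|v\|_2\big).$$
Take $C_1=\max(4C_0,3)$. Then $\mathcal L(\beta^0+v)\le\mathcal L(\beta^0)$ implies
$$\|v\|_1\le12\sqrt s\|v\|_2,\qquad\Gamma(v)\le3C_1\eta\sqrt s\|v\|_2 .\tag{15}$$

**Step 4: the clean rows.** Fix $t>0$. Each summand of $\Gamma$ is a Lipschitz function of $(Xv)_i$ that vanishes at zero. Symmetrization, contraction, (11) and (12) show that with high probability
$$\sup_{t\mathcal V}|\Gamma-\mathbb E\Gamma|\le Ct\sqrt{s\log p/n}.$$
Since $g$ is independent of $(X,M)$, Lemma 4 gives $\mathbb E\Gamma(v)\ge c\,e^{-s\pi}\,t\min(1,t/\sigma)$ when $\|v\|_2=t$. On this event, a vector of norm $t$ can satisfy (15) only if $\min(1,t/\sigma)\le C'\Delta$.

If $\sigma>0$, take $t=C_2\sigma\Delta$ with $C_2=2C'$. For large $n$ no vector of norm $t$ satisfies (15), and convexity of $\mathcal L$ gives $\|\hat\beta-\beta^0\|_2\le t$. If $\sigma=0$, condition (15) is homogeneous in $v$, and taking $t=1$ gives $\hat\beta=\beta^0$. In both cases the threshold $\tau=2C_2\sigma\Delta$ recovers the signs, by (13) and the condition on $\beta^0_{\min}$.

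**Step 5: the dictionaries.** Let $u$ be a dual solution of (3), chosen independently of the dictionaries. Then $\|u\|_2\le\lambda\le1/(3\sqrt{\log p})$. So $\max_k\|G^{(k)T}u\|_\infty<1$ with probability at least $1-2nKp^{-9/2}$. On this event $u$ is dual optimal for each augmented program, and complementary slackness forces $\gamma=0$. All $K$ estimates then solve (3), so their median is within $C_2\sigma\Delta$ of $\beta^0$ in every coordinate. ∎

### B.2 Proof of Proposition 3

Given the mask, a row $\tilde x$ of $\tilde X$ is a centred Gaussian vector with covariance at most $\Sigma$. It is independent of the centred Gaussian residual $\sigma g_i+(x-\tilde x)^T\beta^0$. The signs $\xi_i$ of these residuals, with the convention of Step 2 at zero, are therefore independent uniform signs, independent of $\tilde X$. With high probability,
$$\|\tilde X^T\xi\|_\infty/n\le C\sqrt{\log p/n}\qquad\text{and}\qquad\tfrac12\le w_j\le2\ \text{ for all }j .$$
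This replaces Steps 1 and 2.

We run Steps 3–5 with $\tilde X$ in place of $X$ in $\Gamma$. Bound (11) holds for $\tilde X$ by Jensen's inequality, so it remains only to replace Lemma 4. A row is clean with probability at least $(1-\pi)^s$. If $O$ is its set of observed coordinates, then
$$\operatorname{Var}(\tilde x^Tv\mid O)=(\Sigma v)_O^T\,\Sigma_{O,O}^{-1}\,(\Sigma v)_O\ge\kappa^{-1}\|(\Sigma v)_O\|_2^2 .$$
Given that the row is clean, $\|(\Sigma v)_{O^c}\|_2^2$ has mean at most $\pi\|\Sigma v\|_2^2$. For $\pi\le1/4$, Markov's inequality shows that the variance is at least $\|v\|_2^2/(2\kappa^3)$ with conditional probability at least $1/2$. Hence Lemma 4 holds for $\tilde x$ with $(1-\pi)^s$ in place of $e^{-s\pi}$, and the result follows. ∎
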